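\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,parskip}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{infA}{Theorem \ref{thm:policy} (informal)}
\newtheorem*{infB}{Corollary \ref{cor:tsy} (informal)}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\tpol}{\theta^{\mathsf{pol}}}
\newcommand{\tcsc}{\theta^{\mathsf{csc}}}
\newcommand{\tval}{\theta^{\mathsf{val}}}
\newcommand{\tgap}{\theta^{\mathsf{gap}}}
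\newcommand{\CT}{\mathfrak{C}_T}
\newcommand{\alg}{\textsf{QuotaCB}}
\newcommand{\ada}{\textsf{AdaCB}}

\title{Beyond the Smallest Gap:\\ Optimal Disagreement-Based Regret for Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foster, Rakhlin, Simchi-Levi and Xu showed that a realizable contextual bandit with $A$ actions, function class $\cF$, gap $\Delta$ and policy disagreement coefficient $\theta$ can be learned with regret $\Ot(\theta A\log|\cF|/\Delta)$. Must the whole disagreement region be charged at the smallest gap? We give an algorithm whose regret bound is never worse than theirs, up to logarithmic factors, and can be smaller by a power of the horizon. It replaces $\theta/\Delta$ by $\sqrt\theta/\Delta$ plus a coefficient that charges each context at its own gap. More generally, we determine the minimax regret in terms of $\theta$ and a bound on the distribution of gaps. Under Tsybakov noise of order $\alpha$, the exponent of $\theta$ drops from $\frac{1+\alpha}{2+\alpha}$ to $\max\{\frac12,\frac{\alpha}{2+\alpha}\}$, which is optimal.

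The same algorithm adapts to the value function disagreement coefficient and attains the tradeoff in the known lower bound. It makes at most one version space query per round on average. We show that logarithmic regret requires a nearly linear number of regression oracle calls.
\end{abstract}

\section{Introduction}

What does exploration cost when the best action is hard to identify on some contexts and easy on others? For multi-armed bandits, each arm is charged at its own gap \citep{lai}. For contextual bandits with a general function class, the reference result is that of \citet{frsx}. Their algorithm \ada{} has regret proportional to a disagreement coefficient divided by the smallest gap, and their lower bound shows that this is optimal when all gaps are of the same order. Their more general cost-sensitive bound still summarizes each policy by one number, its regret, and so does not record the gaps at which the policy errs.

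We study three questions.
\begin{enumerate}
\item What is the optimal disagreement-based regret when the gap varies across contexts?
\item Can one algorithm adapt optimally to both policy and value function disagreement?
\item How many regression oracle calls do such guarantees require?
\end{enumerate}
The last two were raised by \citet{frsx}.

\subsection{Overview of Results}

\subsubsection{Contextual Bandit Setup}

In each of $T\ge4$ rounds, a context $x_t\sim\cD$ and a reward vector $r_t\in[0,1]^{\cA}$ are drawn i.i.d.\ from an unknown distribution. The learner sees $x_t$, picks $a_t$ from a set $\cA$ of $A\ge2$ actions, and sees $r_t(a_t)$. It is given a finite class $\cF$ of $[0,1]$-valued functions, with $|\cF|\ge2$, that contains $f^\star(x,a)=\E[r(a)\mid x]$. Throughout,
\[
L=A\log|\cF|.
\]
A function $f$ \emph{prefers} $a$ to $b$ at $x$ if $f(x,a)>f(x,b)$, with ties resolved by a fixed order on $\cA$. Its most preferred action is $\pi_f(x)$, and $\pi^\star=\pi_{f^\star}$. As in \citet{frsx}, $f^\star(x,\cdot)$ has a unique maximizer. Define
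\[
\Delta_f(x,a)=f(x,\pi_f(x))-f(x,a),\qquad \Delta(x,a)=\Delta_{f^\star}(x,a),\qquad \Delta(x)=\min_{a\ne\pi^\star(x)}\Delta(x,a).
\]
The instance has \emph{uniform gap} $\Delta$ if $\Delta(x)\ge\Delta$ for all $x$. We write $\Reg(\pi)=\E\,\Delta(x,\pi(x))$. The expected regret of the learner is $\E[\Reg_T]=\E\sum_{t\le T}\Delta(x_t,a_t)$.

For $\cG\subseteq\cF$, let $\Dis(\cG)=\{x:\pi_f(x)\ne\pi^\star(x)\text{ for some }f\in\cG\}$ and $Q(\cG)=\P(x\in\Dis(\cG))$. Let $\cF^{\mathsf{pol}}_r=\{f:\P(\pi_f(x)\ne\pi^\star(x))\le r\}$ and $\cF^{\mathsf{csc}}_r=\{f:\Reg(\pi_f)\le r\}$. The policy and cost-sensitive disagreement coefficients are
\[
\tpol(\varepsilon)=\sup_{r\ge\varepsilon}\frac{Q(\cF^{\mathsf{pol}}_r)}{r},\qquad
\tcsc(\varepsilon)=\sup_{r\ge\varepsilon}\frac{Q(\cF^{\mathsf{csc}}_r)}{r}.
\]
The main theorem of \citet[Theorem 2.1]{frsx} bounds the regret of \ada{} by
\begin{equation}\label{eq:old}
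\Ot(1)\cdot\min_{\varepsilon>0}\max\{\varepsilon T,\ \tcsc(\varepsilon)L\}.
\end{equation}
Under uniform gap $\Delta$, this is at most $\Ot(1)\cdot\min_\varepsilon\max\{\varepsilon\Delta T,\tpol(\varepsilon)L/\Delta\}$.

\subsubsection{Guarantees for Heterogeneous Gaps}

Our algorithm, \alg, gives every scale of gaps the same regret budget. Its regret is controlled by a multiscale disagreement coefficient (Theorem~\ref{thm:main}), and the resulting bound implies \eqref{eq:old}. One consequence is easy to state. Define
\[
\tgap(\varepsilon)=\sup_{r\ge\varepsilon}\frac1r\,\E\left[\frac{\I\{x\in\Dis(\cF^{\mathsf{pol}}_r)\}}{\Delta(x)}\right],
\]
which is at most $\tpol(\varepsilon)/\Delta$ under uniform gap $\Delta$.

\begin{infA}
\alg{} has regret $\Ot\big((\sqrt{\tpol}/\Delta+\tgap)L\big)$, in place of $\Ot(\tpol L/\Delta)$.
\end{infA}

For a general bound on the distribution of $\Delta(x)$, we prove matching upper and lower bounds (Theorems~\ref{thm:policy} and~\ref{thm:lower}). The following is a special case.

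\begin{infB}
If $\tpol\le\theta$ and $\P(\Delta(x)\le\omega)=O(\omega^\alpha)$, the minimax regret is, up to logarithmic factors,
\[
\min\Big\{\sqrt{LT},\ \theta^{\max\{\frac12,\frac{\alpha}{2+\alpha}\}}L^{\frac{1+\alpha}{2+\alpha}}T^{\frac1{2+\alpha}}\Big\}.
\]
\end{infB}

The exponent of $\theta$ in \citet[Proposition 2.5]{frsx} is $\frac{1+\alpha}{2+\alpha}$, which is larger for every $\alpha>0$.

\subsubsection{Value Function Disagreement and Efficiency}

\ada{} must be configured for either policy or value function disagreement, and its value-based bound does not match the accompanying lower bound. \alg{} needs no such choice and attains the tradeoff in that lower bound (Theorem~\ref{thm:value}). It makes at most $T$ queries to its version spaces, where \ada{} makes order $AT$. Polylogarithmically many oracle calls do not suffice to beat $\sqrt{AT}$, even with two policies and a constant gap (Theorem~\ref{thm:oracle}).

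\subsection{Additional Notation}

The notation $\Ot(\cdot)$ hides a fixed power of $\log T$ and nothing else. We have not optimized this power, and it is larger than for \ada. We write $a\vee b=\max\{a,b\}$ and $g_f=f-f^\star$. A \emph{scale} is a number $\omega_j=2^{-j}$ with $j\in\{0,1,\dots\}$. Sums over $\omega$ run over scales.

\subsection{Organization}

Section~\ref{sec:cb} presents the algorithm and the regret bounds. Section~\ref{sec:oracle} treats oracle complexity, and Section~\ref{sec:disc} lists open problems. The appendices contain the proofs.

\section{Contextual Bandits}\label{sec:cb}

\subsection{The Algorithm}

\begin{algorithm}[ht]
\caption{\alg}\label{alg:main}
\textbf{input:} class $\cF$, horizon $T$.\\
\textbf{parameters:} $J=\lceil\log_2T\rceil$, \ $K=2J(J+1)+1$, \ $M=K(J+1)$, \ $\iota=\log(|\cF|T^4)$, \ $\Lambda=12AM\iota$,\\
\hspace*{2.2cm}$n_m=2^{\lfloor(m-1)/K\rfloor}$, \ $\beta_m=2\iota(M-m+1)$.
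\begin{algorithmic}[1]
\For{epoch $m=1,2,\dots$ until $T$ rounds have been played}
\State Let $\hat f_m\in\cF$ minimize the total square loss on all rounds so far.
\State Let $\cF_m$ be the set of $f\in\cF$ whose loss on these rounds exceeds that of $\hat f_m$ by at most $\beta_m$.
\State Define $C_m(x)=\{\pi_{\hat f_m}(x)\}\cup\{a:\text{some }f\in\cF_m\text{ prefers }a\text{ to }\pi_{\hat f_m}(x)\text{ at }x\}$.
\State Play $\pi_{\hat f_m}$ for $n_m$ rounds. In every $A$th of these rounds, test whether $|C_m(x_t)|>1$.
\State With $Z_m$ the number of positive tests, set the budget $B_m=\sqrt{\Lambda(2AZ_m+\Lambda)}$.
\For{stage $j=0,\dots,J$}
\State Let $h_j\in\cF$ minimize the total square loss on all rounds so far.
\State Define $S_j(x)=\{a\in C_m(x):\Delta_{h_j}(x,a)\le2\omega_j\}$.
\For{each of the next $n_m$ rounds $t$}
\State Observe $x_t$ and draw $a_t'$ uniformly from $\cA$.
\If{$a'_t\in S_j(x_t)\setminus\{\pi_{h_j}(x_t)\}$ and this stage has had fewer than $B_m/\omega_j$ exploration steps}
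\State Play $a_t'$. This is an \emph{exploration step}.
\Else{} play $\pi_{h_j}(x_t)$.
\EndIf
\EndFor
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Each epoch of Algorithm~\ref{alg:main} first estimates the disagreement probability of the version space $\cF_m$ and sets a budget $B_m\approx\Lambda+\sqrt{\Lambda n_mQ(\cF_m)}$. It then passes through the scales from coarse to fine. Stage $j$ explores the plausible actions with estimated gap $O(\omega_j)$ until it has spent the budget.

\ada{} uses inverse gap weighting, which explores an action at a rate set by its estimated gap and a global learning rate. With a quota, a scale that occurs rarely is explored at a higher rate, at the same total cost. Functions that err at that scale are then eliminated sooner, and with them the disagreement that they cause at other scales.

\subsection{Disagreement-Based Guarantees}

A disagreement coefficient compares the mass of the disagreement region of a subclass with the radius of the subclass. We measure the radius separately at each scale.

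\begin{definition}[Multiscale disagreement coefficient]\label{def:kappa}
For $f^\star\in\cG\subseteq\cF$ and $\omega\in(0,1]$, let $\cA_\omega(x;\cG)=\{\pi_f(x):f\in\cG,\ \Delta(x,\pi_f(x))\le\omega\}$, and define
\[
H_\omega(\cG)=\E\left[\frac{\I\{x\in\Dis(\cG)\}}{\omega\vee\Delta(x)}\right],\qquad
\rho_\omega(\cG)=\inf_S\Big\{\P\big(\cA_\omega(x;\cG)\not\subseteq S(x)\big)+\frac1{\omega^2}\max_{f\in\cG}\E\sum_{a\in S(x)}g_f(x,a)^2\Big\},
\]
where $S$ ranges over measurable maps from contexts to nonempty action sets. Let $\kappa(\cG)$ be the supremum of $1$ and all $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
\rho_\omega(\cG)\le\max\Big\{\frac{Q(\cG)}{(\kappa\omega)^2},\ \frac{H_\omega(\cG)}{\kappa}\Big\}\qquad\text{for every scale }\omega.
\end{equation}
\end{definition}

Here $\rho_\omega$ is a squared $L_2$ radius in units of $\omega$. It is taken over the $\omega$-optimal actions that $\cG$ proposes, and allows an exceptional set of contexts. The ratio $H_\omega/Q$ is an average inverse gap on the disagreement region. A large radius at any one scale makes $\kappa(\cG)$ small.

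\begin{theorem}[Main regret bound]\label{thm:main}
On every instance, \alg{} satisfies
\[
\E[\Reg_T]=\Ot(\CT),\qquad\text{where}\quad
\CT=\max_{f^\star\in\cG\subseteq\cF}\min\big\{\kappa(\cG)L,\ \sqrt{Q(\cG)LT}\big\}.
\]
\end{theorem}

Since $Q\le1$, this includes the worst-case rate $\sqrt{LT}$. To express it through $\tpol$, say that an instance has \emph{profile} $\mu$ if $\mu:(0,1]\to[0,1]$ is nondecreasing and $\P(\Delta(x)\le\omega)\le\mu(\omega)$ for all $\omega\in(0,1]$. Define
\begin{equation}\label{eq:psi}
\Psi(\theta,\mu)=\sup_{\omega\in(0,1]}\min\left\{\sqrt{LT},\ \sqrt{\theta\mu(\omega)LT},\ \frac{\theta L}{\omega},\ \frac{\sqrt\theta\,L}{\omega}+\Big(\frac{\theta\mu(\omega)L^2T}{\omega}\Big)^{1/3}\right\}.
\end{equation}

\begin{theorem}[Policy-based bounds]\label{thm:policy}
Let $\varepsilon>0$ and $\theta\ge1\vee\tpol(\varepsilon)$.
\begin{enumerate}
\item[(i)] On every instance, $\CT=\Ot(\max\{\varepsilon T,\tcsc(\varepsilon)L\})$.
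\item[(ii)] Under uniform gap $\Delta$, \ $\CT=\Ot\big(\sqrt{\theta\varepsilon LT}+(\sqrt\theta/\Delta+\tgap(\varepsilon))L\big)$.
\item[(iii)] Under profile $\mu$, \ $\CT=\Ot\big(\sqrt{\theta\varepsilon LT}+\Psi(\theta,\mu)\big)$.
\end{enumerate}
\end{theorem}

The algorithm knows none of $\varepsilon,\theta,\Delta,\mu$. We comment on each part.
\begin{itemize}
\item Part (i) recovers \eqref{eq:old}.
\item In part (ii), each term is at most $\max\{\varepsilon\Delta T,\theta L/\Delta\}$, and the gain can be polynomial. Take two actions and a region of mass $1/\theta$ with gap $\Delta$. Give the remaining contexts gap $1/2$ and split them into cells of mass about $\Delta/\theta$. Let the suboptimal policies be those that err on the whole first region and on one cell. Then $\tpol\le\theta$ and $\tgap\le2\theta+1/\Delta$, while $\tcsc(\varepsilon)$ is of order $\min\{1/\varepsilon,\theta/\Delta\}$. For $\theta=T^{1/3}$, $\Delta=T^{-1/6}$ and $L=\Ot(1)$, the bound \eqref{eq:old} is of order $\sqrt T$ and ours is $\Ot(T^{1/3})$.
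\item In part (iii), the new term is the fourth one in \eqref{eq:psi}. The first three follow from \eqref{eq:old} and the usual inequality $\P(\pi\ne\pi^\star)\le\P(\Delta(x)<\omega)+\Reg(\pi)/\omega$.
\end{itemize}

\paragraph{Optimality.}
Part (iii) is tight in all of its parameters. The normalization $\mu(1/4)=1$ below only permits the construction to use constant gaps.

\begin{theorem}[Lower bound for every profile]\label{thm:lower}
Let $A\ge2$, $T\ge2^{17}$ and $F\ge T^8$ be integers with $L=A\log F\le T$. Let $8\le\theta\le1/\varepsilon$, and let $\mu:(0,1]\to[0,1]$ be nondecreasing with $\mu(1/4)=1$. There are a distribution $\cD$ and a class $\cF$ of size $F$ with the following properties.
\begin{itemize}
\item For every choice of $f^\star\in\cF$, the instance has profile $\mu$ and $\tpol(\varepsilon)\le\theta$.
\item For every algorithm, some $f^\star\in\cF$ with Bernoulli rewards gives $\E[\Reg_T]=\Omega\big(\sqrt{\theta\varepsilon LT}+\Psi(\theta,\mu)\big)$.
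\end{itemize}
\end{theorem}

\begin{corollary}[Tsybakov noise]\label{cor:tsy}
Fix constants $\alpha,c_0>0$. Suppose that $\P(\Delta(x)\le\omega)\le c_0\omega^\alpha$ for all $\omega\in(0,1]$, and that $1\vee\tpol(1/T)\le\theta\le T$. Then \alg{} has regret
\[
\Ot\Big(\min\Big\{\sqrt{LT},\ \theta^{\max\{\frac12,\frac{\alpha}{2+\alpha}\}}L^{\frac{1+\alpha}{2+\alpha}}T^{\frac1{2+\alpha}}\Big\}\Big).
\]
For $c_0\ge4^\alpha$ and parameters as in Theorem~\ref{thm:lower}, this is optimal up to logarithmic factors.
\end{corollary}

\subsection{Scale-Sensitive Guarantees}

For a randomized policy $p$, let $\P_p$ and $\|\cdot\|_p$ denote probability and $L_2$ norm under $x\sim\cD$, $a\sim p(x)$. The value function disagreement coefficient of \citet{frsx}, which we truncate below at one, is
\[
\tval(u_0,\varepsilon_0)=1\vee\sup_{u>u_0,\,\varepsilon>\varepsilon_0}\ \sup_p\ \frac{u^2}{\varepsilon^2}\,\P_p\big(\exists f\in\cF:\ |g_f(x,a)|>u,\ \|g_f\|_p\le\varepsilon\big).
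\]

\begin{theorem}[Value-based bound]\label{thm:value}
Suppose the instance has uniform gap $\Delta$, and let $0<\Delta_0<\Delta/2$. Then
\[
\CT=O(1)\cdot\inf_{\varepsilon>0}\max\Big\{\frac{\varepsilon^2T}{\Delta},\ \frac{\tval(\Delta_0,\varepsilon)L}{\Delta}\Big\}.
\]
If no function in $\cF$ has tied maximizers, one may take $\Delta_0=\Delta/2$.
\end{theorem}

The upper bound of \citet[Theorem 2.3]{frsx} corresponds to the single choice $\varepsilon^2\approx\log|\cF|/T$. Their lower bound (Theorem 2.4 there) is the minimum of the two terms above, so Theorem~\ref{thm:value} matches it at the radius where they balance. For example, if $\Delta$ is constant, $L=\Ot(1)$ and $\tval\approx1/\varepsilon$, the rate improves from $\sqrt T$ to $T^{1/3}$.

\paragraph{Example.}
The complexity $\CT$ can be far below both \eqref{eq:old} and the bound in Theorem~\ref{thm:value}. Take $T$ equally likely contexts and actions $\{0,1\}$. All functions equal $1/2$ on action $0$, and $f^\star=1/4$ on action $1$. For each context $i$, add two functions. On action $1$, the function $u_i$ equals $3/4$ at $i$ and $3/8$ elsewhere, and $v_i$ equals $0$ at $i$ and $1/4$ elsewhere. The $u_i$ force $\tcsc(\varepsilon)=\min\{1/\varepsilon,4T\}$, and the $v_i$ force $\tval(1/8,\varepsilon)=\Omega(\min\{\varepsilon^{-2},T\})$. Both bounds are therefore $\Omega(\sqrt T)$. However, a subclass with $Q(\cG)>0$ contains some $u_i$, so $\rho_1(\cG)\ge Q(\cG)/64$. As $H_1=Q$, we get $\kappa(\cG)\le64$ and $\CT=O(\log T)$.

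\subsection{Distribution-Free Guarantees}

The value function star number $\mathfrak s(u_0)$ is the largest $d$ for which there are $u>u_0$, context-action pairs $z_1,\dots,z_d$ and $f_1,\dots,f_d\in\cF$ with $|g_{f_i}(z_i)|>u$ and $\sum_{j\ne i}g_{f_i}(z_j)^2\le u^2$ for all $i$. \citet{frsx} bound $\tval$ by $4\mathfrak s^2$ and ask for a linear bound. A short sampling argument gives one.

\begin{proposition}\label{prop:star}
For all $\cD$ and $u_0,\varepsilon>0$, we have $\tval(u_0,\varepsilon)\le1\vee4\mathfrak s(u_0)$. Hence, in the setting of Theorem~\ref{thm:value}, \alg{} has regret $\Ot((1\vee\mathfrak s(\Delta_0))L/\Delta)$.
\end{proposition}

\subsection{Discussion}

\subsubsection{Proof Techniques}

\paragraph{Upper bound.}
The algorithm sorts actions by their estimated gaps. A context that is sorted wrongly at a coarse scale may waste the quota of a finer one. The resulting error enters the next scale only through a square root (Lemma~\ref{lem:radius}), so it does not compound. A pigeonhole argument then finds an epoch in which no $H_\omega$ halves. The version space at the end of that epoch satisfies \eqref{eq:kappa}, which bounds the budget.

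\paragraph{Lower bound.}
The construction uses two kinds of contexts. Those with a constant gap generate the regret. Those with a small gap keep the policies far apart, which makes $\tpol$ small, but are too uninformative or too costly to identify $f^\star$. These two possibilities give the two summands in the fourth term of \eqref{eq:psi}.

\subsubsection{Related Work}

The closest work is \citet{frsx}. From it we take the pairwise test for plausible actions and the idea of tuning exploration to the measured disagreement probability. Nested square loss version spaces come from \citet{coal} and \citet{regcb}. Inverse gap weighting is due to \citet{abe} and was extended to general classes by \citet{squarecb} and \citet{falcon}. Our passage through halving scales follows classical layered and phased elimination \citep{auer,auerortner}.

In pool-based active learning, \citet{hy} showed that the Tsybakov condition permits better rates than the Bernstein condition it implies, and found separate high-noise and low-noise regimes. Corollary~\ref{cor:tsy} is an analogue for regret. Their method relies on repeated queries, which a contextual bandit learner cannot make. Margin-dependent regret for smooth nonparametric classes was studied by \citet{rz} and \citet{pr}.

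Later work on instance-dependent guarantees has pursued other directions. \citet{sekhari} obtain gap-dependent regret through the eluder dimension, and \citet{li} characterize PAC sample complexity. \citet{dongma} and \citet{wf} seek the optimal coefficient of $\log T$ for a fixed instance. The decision-estimation coefficient \citep{dec} governs worst-case regret for general model classes. \citet{qz} obtain worst-case guarantees for large action spaces with $O(\log T)$ offline oracle calls. We know of no earlier bound with the dependence on $\theta$ in \eqref{eq:psi}.

\section{Implementing the Algorithm with Regression Oracles}\label{sec:oracle}

A weighted least squares oracle takes examples $(w,x,a,y)$ with $w\ge0$ and returns a minimizer over $\cF$ of $\sum w(f(x,a)-y)^2$. \alg{} solves $O(\log^4T)$ unweighted problems. It also asks at most $T$ queries of the form ``is $a\in C_m(x)$?''. The implementation of \ada{} asks order $AT$ queries of this kind, which it answers approximately by the routine \textsf{ConfBoundDiff} \citep[Section 4]{frsx}. Like the analysis of \ada, ours assumes exact answers.

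Exact answers are available for any class, convex or not, whose values are multiples of $1/D$. Let $b=\pi_{\hat f_m}(x)\ne a$. For each pair $(u,v)$ of values under which $a$ is preferred to $b$, call the oracle on the data defining $\cF_m$ together with $(2TD^2,x,a,u)$ and $(2TD^2,x,b,v)$. The loss on the data is at most $T$. So if some function takes both values, the oracle returns such a function of least loss. Thus $a\in C_m(x)$ exactly when a returned function lies in $\cF_m$ and prefers $a$ to $b$. The total number of calls is $O(D^2T)$.

\citet{frsx} ask whether $\mathrm{polylog}(T)$ calls suffice for instance-dependent regret, as they do for worst-case regret \citep{falcon}. They do not.

\begin{theorem}[Oracle lower bound]\label{thm:oracle}
There is an absolute constant $c>0$ such that the following holds for $2\le A\le T$ and $1\le N\le cT$. Consider an algorithm that accesses $\cF$ only through at most $N$ oracle calls, each of which reveals the whole returned function. There are a class $\cF$, a valid oracle and a realizable instance for which
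\[
\E[\Reg_T]\ge c\min\{\sqrt{AT},\ AT/N\}.
\]
The class induces two policies and has $\log|\cF|=O(\log T)$. Its members have uniform gap $1/3$ and take values in multiples of $1/6$.
\end{theorem}

On these classes $\tpol\le1$, so \alg{} has regret $\Ot(A)$ with $O(T)$ calls. For $A\le T^{1-\Omega(1)}$, any algorithm with this regret needs $T/\mathrm{polylog}(T)$ calls.

\section{Discussion}\label{sec:disc}

We have determined the optimal disagreement-based regret as a function of the gap profile. Two questions remain.
\begin{itemize}
\item Theorem~\ref{thm:lower} constructs a hard class for each profile. We do not claim that $\CT$ is optimal for every fixed class. What is the best class-specific rate attainable with a regression oracle?
\item Our oracle count grows with the precision $D$. Do $\Ot(T)$ calls suffice for every finite class?
\end{itemize}

\begin{thebibliography}{99}\small
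\bibitem[Abe and Long(1999)]{abe} N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.
\bibitem[Auer(2002)]{auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 2002.
\bibitem[Auer and Ortner(2010)]{auerortner} P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. \emph{Periodica Mathematica Hungarica}, 2010.
\bibitem[Dong and Ma(2023)]{dongma} K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. \emph{ICLR}, 2023.
\bibitem[Foster et~al.(2018)]{regcb} D. Foster, A. Agarwal, M. Dud\'ik, H. Luo and R. Schapire. Practical contextual bandits with regression oracles. \emph{ICML}, 2018.
\bibitem[Foster et~al.(2021)]{dec} D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
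\bibitem[Foster and Rakhlin(2020)]{squarecb} D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Foster et~al.(2020)]{frsx} D. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104, 2020.
\bibitem[Hanneke and Yang(2015)]{hy} S. Hanneke and L. Yang. Minimax analysis of active learning. \emph{JMLR}, 2015.
\bibitem[Krishnamurthy et~al.(2017)]{coal} A. Krishnamurthy, A. Agarwal, T.-K. Huang, H. Daum\'e III and J. Langford. Active learning for cost-sensitive classification. \emph{ICML}, 2017.
\bibitem[Lai and Robbins(1985)]{lai} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 1985.
\bibitem[Li et~al.(2022)]{li} Z. Li, L. Ratliff, H. Nassif, K. Jamieson and L. Jain. Instance-optimal PAC algorithms for contextual bandits. \emph{NeurIPS}, 2022.
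\bibitem[Perchet and Rigollet(2013)]{pr} V. Perchet and P. Rigollet. The multi-armed bandit problem with covariates. \emph{Annals of Statistics}, 2013.
\bibitem[Qin and Zhang(2026)]{qz} H. Qin and C. Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.
\bibitem[Rigollet and Zeevi(2010)]{rz} P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. \emph{COLT}, 2010.
\bibitem[Sekhari et~al.(2023)]{sekhari} A. Sekhari, K. Sridharan, W. Sun and R. Wu. Contextual bandits and imitation learning via preference-based active queries. arXiv:2307.12926, 2023.
\bibitem[Simchi-Levi and Xu(2022)]{falcon} D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Mathematics of Operations Research}, 2022.
\bibitem[Wagenmaker and Foster(2023)]{wf} A. Wagenmaker and D. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. \emph{COLT}, 2023.
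\bibitem[Wiener et~al.(2015)]{wiener} Y. Wiener, S. Hanneke and R. El-Yaniv. A compression technique for analyzing disagreement-based active learning. \emph{JMLR}, 2015.
\end{thebibliography}

\appendix

\section{Technical Tools}

We use two standard facts. First, a binomial variable $Z$ with mean $\nu$ has $\E e^{\pm Z}\le\exp((e^{\pm1}-1)\nu)$. Hence each inequality in
\begin{equation}\label{eq:chernoff}
\nu/2-\iota\le Z\le2\nu+\iota
\end{equation}
fails with probability at most $e^{-\iota}$.

Second, let $Y_t(f)=(f(x_t,a_t)-r_t(a_t))^2-(f^\star(x_t,a_t)-r_t(a_t))^2$, and let $v_t(f)$ be the expectation of $g_f(x_t,a_t)^2$ given the rounds before $t$.

\begin{lemma}\label{lem:square}
With probability at least $1-|\cF|Te^{-\iota}$, we have $\sum_{t\in I}Y_t(f)\ge\frac14\sum_{t\in I}v_t(f)-\iota$ for all $f\in\cF$ and all intervals $I$ of rounds that start by round $T$.
\end{lemma}

\begin{proof}
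Write $Y_t=g^2-2g\xi$, where $g=g_f(x_t,a_t)$. Given the past and $(x_t,a_t)$, the noise $\xi$ is centered and lies in an interval of length one. By Hoeffding's lemma, the conditional expectation of $e^{-Y_t}$ is at most $e^{-g^2/2}\le1-g^2/4$. So for each starting round, $\exp(\sum_t(v_t/4-Y_t))$ is a supermartingale. Apply Ville's inequality and a union bound.
\end{proof}

\section{Proofs for Upper Bounds}

We first relate the radius to the errors of policies.

\begin{lemma}\label{lem:mass}
For $f\in\cG$ and every scale $\omega$, \ $\P(\omega/2<\Delta(x,\pi_f(x))\le\omega)\le8\rho_\omega(\cG)$.
\end{lemma}

\begin{proof}
Since $\pi_f(x)$ maximizes $f(x,\cdot)$,
\begin{equation}\label{eq:dev}
g_f(x,\pi_f(x))-g_f(x,\pi^\star(x))\ge\Delta(x,\pi_f(x)).
\end{equation}
On the event in question, $\pi_f(x)$ and $\pi^\star(x)$ are distinct members of $\cA_\omega(x;\cG)$. So for any $S$, either $\cA_\omega(x;\cG)\not\subseteq S(x)$ or $\sum_{a\in S(x)}g_f(x,a)^2\ge\omega^2/8$. Apply Markov's inequality.
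\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We consider the epochs that start by round $T$, and for the analysis let the last one run to completion. There are at most $M$ of them, because $n_M\ge T$. Each has $n_m\le T$, because $n_m\le2n_{m-1}$ and epoch $m-1$ lasts $(J+2)n_{m-1}$ rounds. Statements about $\cF_{m+1}$ concern epochs other than the last.

Within epoch $m$, write $n=n_m$, $B=B_m$, $C=C_m$ and $Q=Q(\cF_m)$, and set
\[
k=\frac B\Lambda,\qquad \zeta^2=\frac\Lambda n,\qquad s_j=\P\big(S_j(x)\not\subseteq\{\pi_{h_j}(x)\}\big),\qquad e_j=\max\Big\{\frac{\zeta^2}{\omega_j^2},\ \frac{4s_j}{k\omega_j}\Big\}.
\]
Probabilities and expectations involving $x$ are over a fresh context, with the history held fixed.

\subsubsection{The High-Probability Event}

\begin{lemma}\label{lem:event}
With probability at least $1-1/T$, the following hold in every epoch $m$.
\begin{enumerate}
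\item[(a)] $f^\star,h_0,\dots,h_J\in\cF_m$ and $\cF_{m+1}\subseteq\cF_m$.
\item[(b)] $\Lambda\max\{\Lambda,nQ\}\le B^2\le\Lambda(4nQ+2\Lambda)$. In particular, $Q\le k^2\zeta^2$.
\item[(c)] $\E\sum_{a\in S_j(x)}g_f(x,a)^2\le\omega_j^2e_j$ for all $j\le J$ and $f\in\{h_{j+1},\dots,h_J\}\cup\cF_{m+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:square} and at most $J+3$ conditional applications of an inequality in \eqref{eq:chernoff} per epoch. The total failure probability is at most $(J+4)|\cF|Te^{-\iota}\le1/T$.

(a) Let $Y^m(f)$ be the sum of $Y_t(f)$ over the rounds before epoch $m$. Its minimum over $\cF$ lies in $[-\iota,0]$, so
\[
\{f:Y^m(f)\le\beta_m-\iota\}\subseteq\cF_m\subseteq\{f:Y^m(f)\le\beta_m\}.
\]
We have $Y^m(f^\star)=0$. For $f\in\cF_{m+1}$, Lemma~\ref{lem:square} gives $Y^m(f)\le\beta_{m+1}+\iota=\beta_m-\iota$. The sum of $Y_t(h_j)$ over all rounds before stage $j$ is at most zero, so in the same way $Y^m(h_j)\le\iota\le\beta_m-\iota$.

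By definition, $\pi_f(x)\in C(x)$ for all $f\in\cF_m$. By (a), $\pi_{h_j}(x)\in S_j(x)$, and $|C(x)|>1$ exactly when $x\in\Dis(\cF_m)$.

(b) The variable $Z_m$ is binomial with mean $\nu=\lfloor n/A\rfloor Q$. By \eqref{eq:chernoff} and $\Lambda\ge3A\iota$,
\[
nQ\le A\nu+A\le2AZ_m+\Lambda\le4nQ+2\Lambda.
\]

(c) Let $N=B/\omega_j>2\iota$ and $n'=\min\{n,\lceil N/(4s_j)\rceil\}$, with $n'=n$ if $s_j=0$. Among the first $n'-1$ rounds of stage $j$, the number with $a'_t\in S_j(x_t)\setminus\{\pi_{h_j}(x_t)\}$ is binomial with mean at most $N/4$. By \eqref{eq:chernoff}, it is less than $N$. So the quota is open in each of the first $n'$ rounds. In such a round, every $a\in S_j(x_t)$ is played with probability at least $1/A$.

Each $f$ in the statement has $\sum_{t\in I}Y_t(f)\le\beta_1$ for an initial interval $I$ that contains stage $j$. Lemma~\ref{lem:square} gives
\[
\frac{n'}A\,\E\sum_{a\in S_j(x)}g_f(x,a)^2\le\sum_{t\in I}v_t(f)\le4(\beta_1+\iota)\le\frac\Lambda A.
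\]
Finally, $\Lambda/n'\le\max\{\zeta^2,4s_j\omega_j/k\}=\omega_j^2e_j$.
\end{proof}

The next four lemmas are deterministic consequences of this event.

\subsubsection{Analysis of One Epoch}

For $i<J$, let $E_i$ be the set of $x\in\Dis(\cF_m)$ such that $|g_{h_l}(x,a)|>\omega_i/8$ for some $a\in S_i(x)$ and some $l$ with $i<l\le J$. Let $b_j=\P(x\in E_0\cup\dots\cup E_{j-1})$, with $b_0=0$. By Lemma~\ref{lem:event}(c) and Markov's inequality,
\begin{equation}\label{eq:bad}
b_j\le\min\Big\{Q,\ 64J\sum_{i<j}e_i\Big\}.
\end{equation}

\begin{lemma}\label{lem:sort}
If $x\notin E_0\cup\dots\cup E_{j-1}$, then $S_j(x)$ contains every $a\in C(x)$ with $\Delta(x,a)\le\omega_j$. Moreover, for $j\le l\le J$, every $a\in S_l(x)$ has $\Delta(x,a)\le4\omega_j$.
\end{lemma}

\begin{proof}
Outside $\Dis(\cF_m)$, all these sets equal $\{\pi^\star(x)\}$. For $x\in\Dis(\cF_m)$ we use induction on $j$. The case $j=0$ holds because all gaps are at most one.

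Let $l\ge j\ge1$ and $a\in C(x)$. Let $i<j$ be the largest index with $\Delta(x,a)\le\omega_i$. Then $\omega_i\le2(\omega_j\vee\Delta(x,a))$, and $a\in S_i(x)$ by induction. As $x\notin E_i$,
\[
|g_{h_l}(x,a)|\le\tfrac14(\omega_j\vee\Delta(x,a))\qquad\text{for all }a\in C(x).
\]
Both $f^\star(x,\cdot)$ and $h_l(x,\cdot)$ attain their maxima in $C(x)$, so these maxima differ by at most $\omega_j/4$. Therefore $|\Delta_{h_l}(x,a)-\Delta(x,a)|\le\frac12(\omega_j\vee\Delta(x,a))$ on $C(x)$. If $\Delta(x,a)\le\omega_j$, then $\Delta_{h_j}(x,a)\le2\omega_j$. If $\Delta(x,a)>4\omega_j$, then $\Delta_{h_l}(x,a)>2\omega_j\ge2\omega_l$.
\end{proof}

Let $\Gamma=2^{17}J^4$ and $R_j=\max\{\zeta^2/\omega_j^2,\ H_{\omega_j}(\cF_m)/k\}$. The sequence $R_j$ is nondecreasing.

\begin{lemma}\label{lem:radius}
For all $j\le J$, we have $b_j+e_j\le\Gamma R_j$ and $\rho_{\omega_j}(\cF_{m+1})\le\Gamma R_j$.
\end{lemma}

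\begin{proof}
Suppose $|S_j(x)|>1$ and $x\notin\bigcup_{i<j}E_i$. By Lemma~\ref{lem:sort}, $x\in\Dis(\cF_m)$ and $\Delta(x)\le4\omega_j$. Thus $s_j\le4\omega_jH_{\omega_j}(\cF_m)+b_j$. Also $b_j\le\sqrt{Qb_j}\le k\zeta\sqrt{b_j}$. It follows that
\[
e_j\le16R_j+4\sqrt{b_jR_j}.
\]
We claim that $e_j\le(33J)^2R_j$. If this holds for all indices below $j$, then \eqref{eq:bad} gives $b_j\le64J^2(33J)^2R_j$. Hence $e_j\le(16+1056J^2)R_j\le(33J)^2R_j$, which proves the claim. Adding the two bounds gives $b_j+e_j\le\Gamma R_j$.

For the radius, take $S=S_j$ in Definition~\ref{def:kappa}. The first term is at most $b_j$ by Lemma~\ref{lem:sort}, and the second is at most $e_j$ by Lemma~\ref{lem:event}(c).
\end{proof}

Let $X_j=\E\max_{a\in S_j(x)}(\Delta(x,a)-4\omega_j)_+$, where an empty maximum is zero.

\begin{lemma}\label{lem:cost}
We have $X_j\le8J\Gamma B/n$ for all $j\le J$, and $\Reg(\pi_f)\le1/T+8(J+1)\Gamma B/n$ for all $f\in\cF_{m+1}$.
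\end{lemma}

\begin{proof}
Note that $k\zeta^2=B/n$ and $H_{\omega_j}(\cF_m)\le Q/\omega_j\le k^2\zeta^2/\omega_j$. If $\omega_j\ge1/k$, then $\omega_jR_j\le k\zeta^2$. Otherwise $\omega_jQ\le k\zeta^2$. In both cases,
\begin{equation}\label{eq:price}
\omega_j\min\{Q,\Gamma R_j\}\le\Gamma B/n.
\end{equation}
By Lemma~\ref{lem:sort}, the integrand of $X_j$ vanishes outside $\bigcup_{i<j}E_i$. It is at most $4\omega_i=8\omega_{i+1}$ when $i$ is the first index with $x\in E_i$. So $X_j\le\sum_{i<j}8\omega_{i+1}b_{i+1}$, and the first claim follows from \eqref{eq:bad}, Lemma~\ref{lem:radius} and \eqref{eq:price}.

For $f\in\cF_{m+1}$, Lemmas~\ref{lem:mass} and~\ref{lem:radius} give $\Reg(\pi_f)\le\omega_{J+1}+\sum_{j\le J}\omega_j\min\{Q,8\Gamma R_j\}$. Apply \eqref{eq:price} again.
\end{proof}

\subsubsection{Incorporating the Multiscale Coefficient}

\begin{lemma}\label{lem:budget}
In every epoch, $B_m=\Ot(L+\CT)$.
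\end{lemma}

\begin{proof}
We have $\Lambda=\Ot(L)$. By Lemma~\ref{lem:event}(b), it suffices to bound $\sqrt{\Lambda n_mQ(\cF_m)}$ when $n_mQ(\cF_m)>\Lambda$. In that case $m>K$ and $Q(\cF_m)\ge2^{-J}$.

For each $j\le J$, the sequence $H_{\omega_j}(\cF_1),\dots,H_{\omega_j}(\cF_m)$ is nonincreasing and lies in $[2^{-J},2^J]$. It therefore drops by more than half at most $2J$ times. Since $K>2J(J+1)$, there is an $m'$ with $m-K\le m'<m$ such that $\cG=\cF_{m'+1}$ satisfies
\[
H_{\omega_j}(\cF_{m'})\le2H_{\omega_j}(\cG)\qquad\text{for all }j\le J.
\]
Put $k'=\sqrt{n_{m'}Q(\cG)/\Lambda}$. In epoch $m'$ we have $\zeta^2=Q(\cG)/k'^2$, and $k\ge k'$ by Lemma~\ref{lem:event}(b). So Lemma~\ref{lem:radius} yields, for $j\le J$,
\begin{equation}\label{eq:stable}
\rho_{\omega_j}(\cG)\le2\Gamma\max\Big\{\frac{Q(\cG)}{(k'\omega_j)^2},\ \frac{H_{\omega_j}(\cG)}{k'}\Big\}.
\end{equation}
At $j=J$ the first term is the larger, because $k'\omega_J\le1$. For $j>J$, the definition gives $\rho_{\omega_j}(\cG)\le4^{j-J}\rho_{\omega_J}(\cG)$. Hence \eqref{eq:stable} holds at every scale, and $\kappa(\cG)\ge k'/(2\Gamma)$.

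Finally, $n_m\le2n_{m'}$ and $Q(\cF_m)\le Q(\cG)$, so
\[
\sqrt{\Lambda n_mQ(\cF_m)}\le\sqrt2\,k'\Lambda\le\sqrt2\min\big\{2\Gamma\kappa(\cG)\Lambda,\ \sqrt{Q(\cG)\Lambda T}\big\}=\Ot(\CT).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Charge each round $t\le T$ the amount $\Reg(\pi)$, where $\pi$ is its greedy policy, $\pi_{\hat f_m}$ or $\pi_{h_j}$. Charge a round of stage $j$ a further $X_j$, plus $4\omega_j$ if it is an exploration step. The greedy policy and $S_j$ are fixed before $x_t$ is drawn, so the expected total charge is at least $\E[\Reg_T]$. The total charge never exceeds $6T$, so the failure of the event in Lemma~\ref{lem:event} contributes at most $6$.

Suppose the event holds. Stage $j$ has at most $2B_m/\omega_j$ exploration steps, which are charged $8B_m$ in all. Its charges $X_j$ sum to at most $8J\Gamma B_m$. Every greedy policy of epoch $m$ comes from $\cF_m$. For $m\ge2$, Lemma~\ref{lem:cost} applied to epoch $m-1$ bounds the greedy charges of the epoch by $O(J^2\Gamma B_{m-1})$. For $m=1$ they are at most $J+2$. Summing over epochs and using Lemma~\ref{lem:budget} gives $\E[\Reg_T]=\Ot(L+\CT)$.

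To remove the additive term, note that the algorithm always plays $\pi^\star$ outside $\Dis(\cF)$. Thus $\E[\Reg_T]\le Q(\cF)T$. Since $\kappa(\cF)\ge1$, we have $\min\{L,Q(\cF)T\}\le\min\{L,\sqrt{Q(\cF)LT}\}\le\CT$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:policy} and~\ref{thm:value}}

Assume $\CT>0$, let $\cG$ attain it, and drop $\cG$ from the notation. Put $\kappa=\CT/L\le\sqrt T$ and $\ell=1+\log_2T$. At most $\ell$ scales satisfy $\omega\ge1/\kappa$. We repeatedly use
\[
\CT=\kappa L\le\sqrt{QLT}.
\]
If $\kappa>1$, then \eqref{eq:kappa} holds for this $\kappa$, since the condition is closed and monotone in $\kappa$. As $H_\omega\le Q/\omega$, it implies
\begin{equation}\label{eq:simple}
\rho_\omega\le Q/(\kappa\omega)\qquad\text{for all scales }\omega\ge1/\kappa.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
(i) Every $f\in\cG$ has $\Reg(\pi_f)\le9\ell Q/\kappa$. This is immediate for $\kappa\le1$. For $\kappa>1$, it follows from \eqref{eq:simple} and the bound $\Reg(\pi_f)\le Q/\kappa+\sum_{\omega\ge1/\kappa}8\omega\rho_\omega$ given by Lemma~\ref{lem:mass}. Hence $Q\le\tcsc(\varepsilon)\max\{\varepsilon,9\ell Q/\kappa\}$. So either $\CT\le\sqrt{\varepsilon T\cdot\tcsc(\varepsilon)L}$ or $\CT\le9\ell\,\tcsc(\varepsilon)L$.

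For the other parts, let $r=\max_{f\in\cG}\P(\pi_f\ne\pi^\star)$. If $r\le\varepsilon$, then $Q\le\theta\varepsilon$ and $\CT\le\sqrt{\theta\varepsilon LT}$. So assume $r>\varepsilon$, in which case $Q\le\theta r$. When $\kappa>1$ and $1/\kappa\le u\le1$, summing Lemma~\ref{lem:mass} over scales $\omega\ge u$ and using \eqref{eq:kappa} gives
\begin{equation}\label{eq:r}
r\le\P(\Delta(x)<u)+\frac{11Q}{(\kappa u)^2}+\frac{8\ell H_u}{\kappa}.
\end{equation}

(ii) We may assume $\kappa>1/\Delta$. Take $u=\Delta$. Since $\cG\subseteq\cF^{\mathsf{pol}}_r$, we have $H_\Delta\le\tgap(\varepsilon)r$. Dividing \eqref{eq:r} by $r$ gives $1\le11\theta/(\kappa\Delta)^2+8\ell\,\tgap(\varepsilon)/\kappa$. Thus $\kappa\le\max\{5\sqrt\theta/\Delta,16\ell\,\tgap(\varepsilon)\}$.

(iii) Take $u=6\sqrt\theta/\kappa$. If $u>1$, then $\CT\le\min\{\sqrt{LT},6\sqrt\theta L\}\le6\Psi$, by the choice $\omega=1$ in \eqref{eq:psi}. Otherwise \eqref{eq:r} gives $\frac23Q/\theta\le\mu(u)+8\ell H_u/\kappa$. There are two cases.

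If $Q\le3\theta\mu(u)$, then $\CT\le\sqrt{3\theta\mu(u)LT}$ and $\CT=6\sqrt\theta L/u$. The choice $\omega=u$ shows that $\CT\le6\Psi$.

Otherwise $Q\le24\ell\theta H_u/\kappa$. Rounding $u\vee\Delta(x)$ up to a scale gives $H_u\le\sum_{\omega\ge u}2\min\{Q,\mu(\omega)\}/\omega$. So, with $\theta'=48\ell^2\theta$, some scale $\omega\ge u$ satisfies
\[
\kappa\omega Q\le\theta'\min\{Q,\mu(\omega)\}.
\]
Since $\kappa\omega\ge1$, this yields the three bounds
\[
\CT^2\le QLT\le\theta'\mu(\omega)LT,\qquad \CT=\kappa L\le\frac{\theta'L}\omega,\qquad \CT^3\le\kappa QL^2T\le\frac{\theta'\mu(\omega)L^2T}{\omega}.
\]
Together with $\CT\le\sqrt{LT}$, they give $\CT\le48\ell^2\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Fix $\varepsilon>0$ and let $\theta=\tval(\Delta_0,\varepsilon)\ge1$. We may assume $\kappa>1/\Delta$. The region $\Dis(\cG)$ is the union, over scales $\omega\ge\Delta$, of the sets
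\[
D_\omega=\{x:\ \omega/2<\Delta(x,\pi_f(x))\le\omega\text{ for some }f\in\cG\}.
\]
Fix such a scale. By \eqref{eq:simple}, there is a map $S$ for which the expression defining $\rho_\omega$ is at most $\rho'=2Q/(\kappa\omega)$. Let $u=\Delta_0\vee(\omega/4)$.

If $x\in D_\omega$ and $\cA_\omega(x;\cG)\subseteq S(x)$, then \eqref{eq:dev} provides $a\in S(x)$ and $f\in\cG$ with $|g_f(x,a)|>u$. This also holds for $\Delta_0=\Delta/2$ when there are no ties, because \eqref{eq:dev} is then strict. Let $p(x)$ be this action, and let $p(x)$ be any member of $S(x)$ on the other contexts. Every $f\in\cG$ has $\|g_f\|_p^2\le\omega^2\rho'$. The definition of $\tval$, with a limit from above if $u=\Delta_0$, gives
\[
\P(x\in D_\omega)\le\rho'+\theta\,\frac{\varepsilon^2+\omega^2\rho'}{u^2}\le\frac{34\theta Q}{\kappa\omega}+\frac{16\theta\varepsilon^2}{\omega^2}.
\]
Summing over scales, $Q\le68\theta Q/(\kappa\Delta)+22\theta\varepsilon^2/\Delta^2$. So either $\kappa\le136\theta/\Delta$, or $Q\le44\theta\varepsilon^2/\Delta^2$. In the second case, $\CT^2\le44(\varepsilon^2T/\Delta)(\theta L/\Delta)$.
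\end{proof}

\section{Proofs for Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Construction.}
Let $\cA=\{0,\dots,A-1\}$. There are three types $s\in\{0,1,2\}$, with probabilities $q_s$, gaps $\gamma_s\le1/4$ and densities $p_s\le1/4$. We fix $\gamma_1=\gamma_2=1/4$, $p_2=0$ and $q_2=1-q_0-q_1$. A context is a pair $x=(s,\sigma)$ with $\sigma\in\cA^F$. Given $s$, the coordinates of $\sigma$ are independent. Each equals $0$ with probability $1-p_s$ and is otherwise uniform on the nonzero actions. The class consists of $f_1,\dots,f_F$, where
\[
f_i(x,0)=\tfrac12,\qquad f_i(x,a)=\tfrac12-\gamma_s+2\gamma_s\I\{a=\sigma_i\}\quad(a\ne0).
\]
Thus $\pi_{f_i}(x)=\sigma_i$, and $\Delta(x)=\gamma_s$ whichever $f_i$ is true. Any two of the policies differ with probability at least $q_0p_0$, and all agree on type $2$. So for every $f^\star\in\cF$,
\begin{equation}\label{eq:valid}
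\tpol(\varepsilon)\le\frac{q_0+q_1}{\varepsilon\vee q_0p_0},\qquad\text{and the instance has profile $\mu$ if }q_0\le\mu(\gamma_0).
\end{equation}

\begin{lemma}\label{lem:lb}
Let $R$ be the expected regret of an algorithm, averaged over the $F$ instances. Let $\mathcal S=\{s\in\{0,1\}:\gamma_s^2p_sq_sT\ge2^{-9}L\}$. Then, with an empty minimum read as infinity,
\[
R+\frac1T\ge\min\Big\{\frac{q_1p_1T}8,\ \min_{s\in\mathcal S}\frac{L}{2^{10}p_s\gamma_s}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\P_i$ be the law of the history under $f_i$. Let $\P_0$ be its law when action $0$ has mean $1/2$ and all others have mean $1/2-\gamma_s$. Let $\lambda_t(i)$ be the likelihood ratio of $\P_i$ to $\P_0$ for the first $t$ rounds, and let $\tau_i$ be the first $t$ with $\lambda_t(i)\ge\sqrt F$, or infinity if there is none. Define
\[
w_t(i)=\frac{\lambda_{t-1}(i)\I\{\tau_i\ge t\}}{F}\le F^{-1/2},\qquad W_t=\sum_iw_t(i),\qquad \overline W=\frac1F\sum_i\P_i(\tau_i>T).
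\]
The law of $(x_t,a_t)$ given the past is the same in all instances. So for any functions $\phi_i$ of the past and $(x_t,a_t)$,
\begin{equation}\label{eq:com}
\frac1F\sum_i\E_i[\phi_i\I\{\tau_i\ge t\}]=\E_0\sum_iw_t(i)\phi_i.
\end{equation}
In particular, $\overline W\le\E_0W_t\le1$. Write $x_t=(s_t,\sigma_t)$. For $s\in\{0,1\}$, let
\[
U_s=\E_0\sum_tW_t\I\{s_t=s,\ a_t\ne0\}\le q_sT,\qquad V_s=\E_0\sum_t\sum_iw_t(i)\I\{s_t=s,\ a_t=\sigma_{t,i}\ne0\}.
\]

\emph{Exploration rarely finds the good action.} Condition on the past and on $s_t=s$. For $a\ne0$, the sum $\sum_iw_t(i)\I\{\sigma_{t,i}=a\}$ has mean $p_sW_t/(A-1)$ and variance at most $F^{-1/2}W_t/(A-1)$. The largest deviation from the mean over $a\ne0$ thus has expectation at most $F^{-1/4}\sqrt{W_t}$. Since $F\ge T^8$,
\begin{equation}\label{eq:hits}
V_s\le\frac{p_sU_s}{A-1}+\frac1T.
\end{equation}

\emph{Regret.} Under $f_i$, the gap of action $a$ is $\gamma_s(\I\{\sigma_i\ne0\}+\I\{a\ne0\}-2\I\{a=\sigma_i\ne0\})$. Keep only the rounds $t\le\tau_i$ of types $0$ and $1$. By \eqref{eq:com}, \eqref{eq:hits} and $p_s\le1/4$,
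\begin{equation}\label{eq:lbreg}
R\ge\sum_{s\in\{0,1\}}\gamma_s\big(q_sp_sT\overline W+U_s-2V_s\big)\ge\frac{q_1p_1T\overline W}4+\frac12\sum_{s\in\{0,1\}}\gamma_sU_s-\frac1T.
\end{equation}
This proves the lemma if $\overline W\ge1/2$.

\emph{Information.} Suppose $\overline W<1/2$. Under $\P_i$, the negative part of $\log\lambda_{\min\{\tau_i,T\}}(i)$ has expectation at most $\max_{\lambda>0}\lambda\log(1/\lambda)<1$. The divergence of $\mathrm{Ber}(\frac12+\gamma)$ from $\mathrm{Ber}(\frac12-\gamma)$ is at most $16\gamma^2$ for $\gamma\le1/4$. The chain rule and \eqref{eq:com} give
\[
\frac{\log F}4-1\le\frac1F\sum_i\E_i\log\lambda_{\min\{\tau_i,T\}}(i)\le16\sum_s\gamma_s^2V_s\le\frac{16}{A-1}\sum_s\gamma_s^2p_sU_s+2.
\]
As $\log F\ge24$ and $A-1\ge A/2$, some $s\in\{0,1\}$ has $\gamma_s^2p_sU_s\ge2^{-9}L$. This $s$ lies in $\mathcal S$, because $U_s\le q_sT$. Substituting in \eqref{eq:lbreg} completes the proof.
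\end{proof}

\paragraph{Choosing the parameters.}
For $\omega\in(0,1/4]$, let $B(\omega)$ be the minimum in \eqref{eq:psi}, with the sum in the fourth term replaced by a maximum. On $[1/4,1]$ we have $\mu=1$, and all four terms are nonincreasing. So $\Psi\le2\sup_{\omega\le1/4}B(\omega)$. Also $B(1/4)\ge L$. It therefore suffices to force regret $\Omega(B)$ when $B\ge L$ and $B$ equals $\sqrt{\theta\varepsilon LT}$ or some $B(\omega)$.

Put $k=B/L\ge1$, $Q=B^2/(LT)\le1$ and $\eta=2^{-11}$. Choose $q_1=\eta Q$ and $p_1=1/(4k)$. The first term in Lemma~\ref{lem:lb} is then $2^{-16}B$, and the term for $s=1$ is $2^{-6}B$.

If $B=\sqrt{\theta\varepsilon LT}$, take $q_0=0$. Then $0\notin\mathcal S$, and \eqref{eq:valid} gives $\tpol(\varepsilon)\le Q/\varepsilon=\theta$.

If $B=B(\omega)$, then $Q\le\theta\mu(\omega)$ and $k\omega\le\theta$. Take $\gamma_0=\omega$ and $q_0=2\eta Q/(\theta p_0)$, with $p_0$ chosen as follows.
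\begin{itemize}
\item If $k\omega\le\sqrt\theta$, let $p_0=1/4$. Then $\gamma_0^2p_0q_0T=2\eta(k\omega)^2L/\theta\le2^{-10}L$, so $0\notin\mathcal S$.
\item If $k\omega>\sqrt\theta$, then $B^3\le\theta\mu(\omega)L^2T/\omega$, which says that $k\omega Q\le\theta\mu(\omega)$. Let $p_0=\min\{1/4,2/(k\omega)\}$. The term for $s=0$ is at least $2^{-11}B$.
\end{itemize}
In both cases, $q_0\le8\eta\mu(\omega)$ and $(q_0+q_1)/(q_0p_0)=1/p_0+\theta/2\le\theta$. So $q_0+q_1\le1$, and the instances are admissible by \eqref{eq:valid}.

In all cases, Lemma~\ref{lem:lb} gives $R\ge2^{-16}B-1/T\ge2^{-17}B$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

\paragraph{Construction.}
Take $n=\lceil\max\{24N/(A-1),4\sqrt{T/A}\}\rceil$ equally likely contexts and $\cA=\{0,\dots,A-1\}$. For small enough $c$, we have $T\ge32n$. Let $\mathcal Z$ be the set of pairs $(x,a)$ with $a\ne0$. Its size is $P=n(A-1)\ge24N$.

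Let $f_0$ equal $1/2$ on action $0$ and $0$ on $\mathcal Z$. The \emph{decoys} are the functions $f_0+\frac16\I_Y$ with $Y\subseteq\mathcal Z$ and $|Y|\le6$. For $z\in\mathcal Z$, the class $\cF_z$ consists of the decoys and $f^\star=f_0+\I_{\{z\}}$. Rewards are deterministic. All decoys choose action $0$ everywhere, so $\cF_z$ has the stated properties.

\paragraph{A call examines six pairs.}
Up to an additive constant, the objective of a call is $\sum_{y\in\mathcal Z}\phi_y(f(y))$, where each $\phi_y$ is convex and $\phi_y(0)=0$. Let $Y$ consist of the six pairs with the smallest $\phi_y(1)$, with ties broken in a fixed order. If $z\notin Y$, then
\[
\sum_{y\in Y}\phi_y(1/6)\le\frac16\sum_{y\in Y}\phi_y(1)\le\phi_z(1),
\]
so a decoy is a minimizer over $\cF_z$. Let the oracle return the first minimizing decoy, in a fixed order, whenever a decoy is a minimizer. Its answer is then the same for all $z\notin Y$.

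\paragraph{The lower bound.}
Consider a reference run with rewards $f_0$ and an oracle for the decoys alone. Stop it after $\lfloor P/4\rfloor$ plays of nonzero actions or after round $T$, whichever comes first. Mark the pairs in $\mathcal Z$ that it played and those in the sets $Y$ of its calls. At most $P/4+6N\le P/2$ pairs are marked.

Draw $z$ uniformly and independently. Run the algorithm on $\cF_z$ with the same contexts and internal randomness. If $z$ is unmarked, the two runs agree until the stopping time. By Chebyshev's inequality, the context of $z$ occurs fewer than $T/(2n)$ times with probability at most $4n/T\le1/8$. So with probability at least $3/8$, the pair $z$ is unmarked and its context occurs at least $T/(2n)$ times.

On this event, either the algorithm makes $\lfloor P/4\rfloor$ plays in $\mathcal Z\setminus\{z\}$, or it never plays $z$. Each such play, and each missed occurrence of $z$, costs at least $1/2$. The regret averaged over $z$ is therefore at least
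\[
\frac3{16}\min\Big\{\Big\lfloor\frac P4\Big\rfloor,\ \frac T{2n}\Big\}.
\]
Finally, $P\ge2\sqrt{AT}$ and $T/n\ge\min\{AT/(96N),\sqrt{AT}/8\}$. \qed

\section{Additional Proofs from Section~\ref{sec:cb}}

\begin{proof}[Proof of Corollary~\ref{cor:tsy}]
Apply Theorems~\ref{thm:policy}(iii) and~\ref{thm:lower} with $\varepsilon=1/T$ and $\mu(\omega)=\min\{1,c_0\omega^\alpha\}$. Here $\sqrt{\theta\varepsilon LT}=\sqrt{\theta L}\le\Psi$, so it remains to evaluate $\Psi$.

For any value $\mu(\omega)\ge1$, the minimum in \eqref{eq:psi} equals $\min\{\sqrt{LT},\theta L/\omega\}$. So the cap on $\mu$ has no effect, and up to constants we may take $\mu(\omega)=\omega^\alpha$. The minimum is nonincreasing for $\omega\ge1$, so we may also let $\omega$ range over all positive numbers. Write $\omega=yu$ with $u=(L/T)^{1/(2+\alpha)}$. The minimum of the last three terms is $L/u$ times
\[
\min\big\{\sqrt{\theta y^\alpha},\ \theta/y,\ \sqrt\theta/y+(\theta y^{\alpha-1})^{1/3}\big\}.
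\]
For $y\le1$, this is at most $\sqrt\theta$. For $y\ge1$, it is at most $\sqrt\theta+\min\{\theta/y,(\theta y^{\alpha-1})^{1/3}\}$. The last minimum is at most $\theta^{1/3}$ if $\alpha\le1$, and at most $\theta^{\alpha/(2+\alpha)}$ if $\alpha\ge1$. Conversely, $y=1$ gives the value $\sqrt\theta$, and $y=\theta^{2/(2+\alpha)}$ gives $\theta^{\alpha/(2+\alpha)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:star}]
We sample points and delete the bad ones. A related sampling argument for binary classes appears in \citet{wiener}.

Fix $p$, $u>u_0$ and $\varepsilon'>0$. Let $\mathcal W$ be the set of pairs $z$ for which some $f_z\in\cF$ has $|g_{f_z}(z)|>u$ and $\|g_{f_z}\|_p\le\varepsilon'$. Draw $n=\lfloor u^2/(2\varepsilon'^2)\rfloor+1$ independent pairs $z_1,\dots,z_n$ from $\P_p$. Keep $z_i$ if $z_i\in\mathcal W$ and $\sum_{j\ne i}g_{f_{z_i}}(z_j)^2\le u^2$. Given $z_i\in\mathcal W$, this sum has mean at most $u^2/2$, so $z_i$ is kept with probability at least $1/2$. The kept points satisfy the conditions that define the star number. Hence
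\[
\mathfrak s(u_0)\ge\frac n2\,\P_p(\mathcal W)\ge\frac{u^2}{4\varepsilon'^2}\,\P_p(\mathcal W).
\]
The regret bound follows from Theorems~\ref{thm:main} and~\ref{thm:value} by letting $\varepsilon\to0$.
\end{proof}

\end{document}
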